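# A Fourth-Root Law for the Conditioning of Affinely Parametrized Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of first-order evaluations needed to minimize $\max_j g^j(A_jx)$. The functions $g^j$ are strongly convex with condition number $\kappa$. The matrices $A_j$ are known, have joint condition number $\chi$, and take at most $m$ distinct values. We show that a given bound on the error can be halved in

$$O\big(\min\{\kappa,\ (\kappa\chi)^{1/2},\ \kappa^{1/2}(\chi\log 3m)^{1/4}\}\big)$$

evaluations, not counting the work of solving convex subproblems. The third term comes from a new variable metric method. When $\kappa$ is large, $m$ is at least a fixed power of $\kappa$, and the dimension and number of functions are unrestricted, no method, even a randomized one, improves this bound by more than a factor $O((\log\kappa)^{1/4})$. For $\chi\le\kappa$, the lower bound needs only $m$ functions.

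**Key Words.** Minimax, variable metric, conditioning, acceleration, oracle complexity, lower bounds.

## 1. Introduction

When a sum $\sum_j g^j(A_jx)$ is minimized, the metric $\sum_jA_j^TA_j$ removes all the ill-conditioning due to the matrices. We ask how much can be removed from the problem

$$\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{1\le j\le p}f^j(x),\qquad f^j(x)\triangleq g^j(A_jx).\tag{1}$$

Let $\hat x$ be a solution, let $\hat\psi\triangleq\psi(\hat x)$, and let $R(\mu)\triangleq\sum_j\mu^jA_j^TA_j$. An *optimal multiplier* is a probability vector $\hat\mu$, supported on the indices active at $\hat x$, such that $\sum_j\hat\mu^j\nabla f^j(\hat x)=0$. We denote by $\mathcal P(\kappa,\chi,m)$ the class of problems (1), with any $n$ and $p$, that satisfy the following hypothesis.

**Hypothesis 1.1:** *There are $l,\sigma>0$ such that*

*(i) each $g^j$ is twice continuously differentiable, with $lI\preceq\nabla^2g^j\preceq\kappa lI$;*

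*(ii) $R(\hat\mu)\succeq\sigma I$ for some optimal multiplier, and $\|A_j\|^2\le\chi\sigma$ for all $j$;*

*(iii) at most $m$ of the matrices $A_j$ are distinct.* ■

Individual matrices may be rank deficient, and (ii) may be imposed after any known change of variables.

Polak and Wiest (Ref. 1) give the bound $1-1/(\kappa\chi)$ for the asymptotic convergence ratio of the Pshenichnyi method, under strict complementary slackness and a suitable choice of scaling parameter. Their variable metric technique replaces $\chi$ by its value in the metric $R(\hat\mu)$. The associated iteration count remains linear in that value.

Two later ideas give better counts per halving of the error. Accelerated minimax methods give $O((\kappa\chi)^{1/2})$ (Ref. 2, Section 2.3; see also Refs. 3 and 4). Majorizing each function by its own quadratic, in the manner of Refs. 5–7, gives $O(\kappa)$. The best lower bound for this class that we know from the literature is the classical $\Omega(\kappa^{1/2})$ (Refs. 8 and 9). Related work on maxima counts other resources, such as queries to individual Lipschitz functions (Ref. 10) or linear solves for known quadratics (Ref. 11).

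In our model, a method is given the matrices, the constants in Hypothesis 1.1, a point $x_0$, and a positive number $E\ge\psi(x_0)-\hat\psi$. One *evaluation* at a point $x\in\mathbb R^n$ returns $g^j(A_jx)$ and $\nabla g^j(A_jx)$ for all $j$. All other computation is free. Let

$$\Phi(\lambda)\triangleq\min\{\kappa,\ (\kappa\chi)^{1/2},\ \kappa^{1/2}(\chi\lambda)^{1/4}\}.\tag{2}$$

We prove that $O(\Phi(\log 3m))$ evaluations suffice to reach error $E/2$ (Theorem 3.2). We also prove that $\Omega(\Phi(\log m/\log\kappa))$ evaluations are necessary when $\kappa\ge10^6$ and $m\ge\kappa^{44}$ (Theorem 4.1). Thus, for $m=\lceil\kappa^{44}\rceil$, the complexity is

$$\min\{\kappa,\ \kappa^{1/2}\chi^{1/4}\}$$

up to a factor $O((\log\kappa)^{1/4})$. The hard problems have very large dimension. When $\chi>\kappa$, they may also contain exponentially many functions that share the identity matrix.

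We develop the method in Section 2, analyze it in Section 3, and prove the lower bound in Section 4.

## 2. Development of the Variable Metric Method

After one evaluation at $x_0$, we can translate and scale the variables and functions so that

$$x_0=0,\qquad\psi(0)=0,\qquad l=\sigma=E=1.$$

We use this normalization in Sections 2 and 3. Since

$$\psi(x)\ge\sum_j\hat\mu^jf^j(x)\ge\hat\psi+\tfrac12\|x-\hat x\|^2,$$

we have $\|\hat x\|^2\le2$. Write $A_j=B_{i(j)}$, where $B_1,\dots,B_m$ is a list of the matrices. The functions $h^j(x)\triangleq f^j(x)-\frac12\|A_jx\|^2$ are convex, and $\nabla^2h^j\preceq\kappa A_j^TA_j$.

The motivation for the method is as follows. An accelerated method averages a sequence of points $z_t$. Each move adds to the bound on $f^j$ an error proportional to $\|A_j(z_t-z_{t-1})\|^2$, while strong convexity subtracts a multiple of $\|A_jz_t\|^2$ at every step. A displacement that $A_j$ magnifies therefore pays for itself if it lasts long enough. We discard the periods in which $z_t$ moves quickly, and we change the metric to suppress the unpaid movement that remains.

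We use a variable $s^i$ to record the gain from strong convexity. Let

$$D_0\triangleq\{(z,s)\in\mathbb R^n\times\mathbb R^m\mid\ \|z\|^2\le2,\ \ \|B_iz\|^2\le s^i\le2\chi\ \ \forall i\}.$$

An evaluation at $\bar x$ supplies the linear cuts

$$h^j(\bar x)+\langle\nabla h^j(\bar x),z-\bar x\rangle+\tfrac12s^{i(j)}\le-\tfrac12,\qquad 1\le j\le p.\tag{3}$$

If $\hat\psi\le-\frac12$, the point $z=\hat x$, $s^i=\|B_i\hat x\|^2$ belongs to $D_0$ and satisfies every such cut. Set

$$K\triangleq\big\lceil(800\chi\log3m)^{1/2}\big\rceil,\quad\tau\triangleq\big\lceil(2\kappa/K)^{1/2}\big\rceil,\quad T\triangleq K\tau,\quad\delta\triangleq2\chi/K.\tag{4}$$

For weights $w\in\mathbb R^m_+$, define the convex function

$$F_w(z,s)\triangleq\tfrac12\|z\|^2+\sum_iw^i\,\frac{\delta+\|B_iz\|^2}{\delta+s^i}.\tag{5}$$

On $D_0$ we have $0\le F_w\le1+\|w\|_1$. The Hessian of $F_w$ in $z$ is the identity plus a multiple of some $R(\mu)$. The metric is thus of the kind used in Ref. 1, although its weights are not multiplier estimates.

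**Algorithm 2.1:**

*Data:* $D=D_0$, $x=0$, $\Lambda=T$, and $w^i=1/m$ for all $i$.

*Step 1:* Save $(x,\Lambda)$. Compute $(z_0,s_0)\in\arg\min_DF_w$.

*Step 2:* For $t=1,\dots,\tau$:

- Evaluate at $\bar x=(\Lambda x+z_{t-1})/(\Lambda+1)$ and add the cuts (3) to $D$. If $D$ is empty, return $0$.
- Compute $(z_t,s_t)\in\arg\min_DF_w$.
- Replace $x$ by $(\Lambda x+z_t)/(\Lambda+1)$, and then $\Lambda$ by $\Lambda+1$.

*Step 3:* Set $\Delta=F_w(z_\tau,s_\tau)-F_w(z_0,s_0)$. If $\Delta>1/K$, *reject* the cycle: restore the saved $(x,\Lambda)$, keep the cuts, and go to Step 1.

*Step 4:* Otherwise *accept* the cycle. For each $i$, set

$$V^i=\sum_{t=1}^\tau\|B_i(z_t-z_{t-1})\|^2,\qquad S^i=\frac1\tau\sum_{t=1}^\tau s_t^i,\qquad e^i=\frac{(V^i-S^i)_+}{\delta},$$

and multiply $w^i$ by $1+e^i/200$.

*Step 5:* If fewer than $K$ cycles have been accepted, go to Step 1. Otherwise return whichever of $0$ and $x$ has the smaller value of $\psi$. ■

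The averaging in Step 2 is that of accelerated level methods (Ref. 12). Ref. 13 also combines this averaging with rejected trials and with bounds on movement through nested sets. Charging multiplicative weight increases to a monotone energy is an idea from Refs. 14 and 15. The fourth root comes from the variables $s^i$ and the function (5), through Lemma 3.2 below.

## 3. Rate of Convergence of the Variable Metric Method

Within a completed cycle, $w$ denotes the weights used in Steps 1–3, and

$$\Gamma^i_t\triangleq\frac{(\delta,\ \delta^{1/2}B_iz_t)}{\delta+s^i_t}.$$

**Lemma 3.1:** *For $0\le u\le t\le\tau$,*

$$\tfrac12\|z_t-z_u\|^2+\sum_iw^i\|\Gamma_t^i-\Gamma_u^i\|^2\le F_w(z_t,s_t)-F_w(z_u,s_u).\tag{6}$$

**Proof:** The function $(y,a)\mapsto\|y\|^2/a$, $a>0$, exceeds its linearization at $(y',a')$ by exactly $a\|y/a-y'/a'\|^2$. Apply this with $y=(\delta^{1/2},B_iz)$ and $a=\delta+s^i\ge\delta$. It follows that $F_w(z_t,s_t)$ exceeds the linearization of $F_w$ at $(z_u,s_u)$ by at least the left side of (6). The first-order term of that linearization is nonnegative, because $(z_u,s_u)$ minimizes $F_w$ over a convex set containing $(z_t,s_t)$. ■

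**Lemma 3.2:** *In an accepted cycle, $0\le e^i\le1$ for all $i$, and $\sum_iw^ie^i\le96\Delta$.*

**Proof:** Let $\pi_t\triangleq\chi\|z_t-z_{t-1}\|^2/\delta$. By (6), $\sum_t\pi_t\le K\Delta\le1$. Hence $V^i\le\delta$ and $e^i\le1$.

Fix $i$ with $e^i>0$, so that $S^i<\delta$. Put $\alpha_t=\delta/(\delta+s_t^i)$ and $y_t=\delta^{-1/2}B_iz_t$. Then

$$\Gamma^i_t=\alpha_t(1,y_t),\qquad1+\|y_t\|^2\le1/\alpha_t,\qquad\|y_t-y_{t-1}\|^2\le\pi_t.$$

By Jensen's inequality, the mean of $\alpha_1,\dots,\alpha_\tau$ is at least $\frac12$.

Suppose first that $\alpha_{t-1},\alpha_t\ge\frac14$. The identity

$$\alpha_t(y_t-y_{t-1})=(\alpha_ty_t-\alpha_{t-1}y_{t-1})-(\alpha_t-\alpha_{t-1})y_{t-1}$$

and the Cauchy–Schwarz inequality give

$$\|y_t-y_{t-1}\|^2\le\alpha_t^{-2}(1+\|y_{t-1}\|^2)\|\Gamma^i_t-\Gamma^i_{t-1}\|^2\le64\|\Gamma^i_t-\Gamma^i_{t-1}\|^2.$$

Otherwise, one of $\alpha_{t-1},\alpha_t$ is at least $\frac14$ below the mean. Comparing first components, we obtain

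$$G^i_t\triangleq\frac1\tau\sum_{u=1}^\tau\big(\|\Gamma^i_{t-1}-\Gamma^i_u\|^2+\|\Gamma^i_t-\Gamma^i_u\|^2\big)\ge\frac1{16},$$

and hence $\|y_t-y_{t-1}\|^2\le16\pi_tG_t^i$.

Since $e^i\le\sum_t\|y_t-y_{t-1}\|^2$, the two cases yield

$$e^i\le64\sum_t\|\Gamma^i_t-\Gamma^i_{t-1}\|^2+16\sum_t\pi_tG^i_t.$$

This also holds when $e^i=0$. Multiply by $w^i$ and sum over $i$. By (6), the first term contributes at most $64\Delta$. Also by (6), $\sum_iw^iG_t^i\le2\Delta$ for every $t$, so the second contributes at most $32\Delta$. ■

**Theorem 3.1:** *On a normalized problem in $\mathcal P(\kappa,\chi,m)$, Algorithm 2.1 makes at most $5T+1$ evaluations and returns a point with $\psi-\hat\psi\le\frac78$.*

**Proof:** (a) *Number of cycles.* The weights never decrease and $D$ never grows, so $\min_DF_w$ never decreases. After any number of completed cycles, this fact and Lemma 3.2 give

$$\sum\Delta\le1+\|w\|_1,\qquad\|w\|_1\le1+\tfrac12\sum\Delta.$$

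Thus $\|w\|_1\le3$ and $\sum\Delta\le4$. Fewer than $4K$ cycles are rejected, which proves the evaluation count. Since $w^i\le3$ and $\log(1+a)\ge a/2$ on $[0,1]$, we also have

$$\sum_{\rm accepted}e^i\le400\log3m\qquad\text{for every }i.\tag{7}$$

(b) *Decrease in cost.* If $\hat\psi>-\frac12$, the origin already has the required accuracy. Assume that $\hat\psi\le-\frac12$, so that $D$ is never empty. Fix $j$ and let $i=i(j)$.

In Step 2, the new point $x^+$ satisfies $x^+-\bar x=(z_t-z_{t-1})/(\Lambda+1)$. If $\bar h$ is the linearization of $h^j$ at $\bar x$, then

$$\begin{aligned}(\Lambda+1)h^j(x^+)&\le\Lambda\bar h(x)+\bar h(z_t)+\frac{\kappa}{2(\Lambda+1)}\|B_i(z_t-z_{t-1})\|^2\\&\le\Lambda h^j(x)-\tfrac12-\tfrac12s^i_t+\frac\kappa{2T}\|B_i(z_t-z_{t-1})\|^2,\end{aligned}$$

by convexity and (3). Sum over the $T$ steps of the accepted cycles, and use $h^j(0)\le0$. The final $x$ is $1/(2T)$ times the sum of the corresponding points $z_t$, so $T\|B_ix\|^2\le\frac\tau4\sum_{\rm accepted}S^i$. Adding this inequality gives

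$$2Tf^j(x)\le-\frac T2-\frac\tau4\sum_{\rm accepted}S^i+\frac\kappa{2T}\sum_{\rm accepted}V^i.\tag{8}$$

Now $\kappa/(2T)\le\tau/4$ and $V^i\le S^i+\delta e^i$. By (7) and (4),

$$2Tf^j(x)\le-\frac T2+\frac\tau4\cdot\frac{800\chi\log3m}{K}\le-\frac T4.$$

Therefore $\psi(x)\le-\frac18$, while $\hat\psi\ge-1$. ■

**Theorem 3.2:** *There is an absolute constant $C$ with the following property. For all $\kappa,\chi,m\ge1$ and $\varepsilon\in(0,\frac12]$, a deterministic method reaches $\psi(x)-\hat\psi\le\varepsilon E$ on every problem in $\mathcal P(\kappa,\chi,m)$ within $C\,\Phi(\log3m)\log(1/\varepsilon)$ evaluations.*

**Proof:** By restarting, it suffices to replace $E$ by $7E/8$ at a cost proportional to any chosen term of (2). The first two terms are the known ones, and we include their proofs for completeness.

For the first, move from $x$ to the point $x+d$, where $d$ minimizes the majorant

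$$\max_j\big\{f^j(x)+\langle\nabla f^j(x),d\rangle+\tfrac\kappa2\|A_jd\|^2\big\}.$$

By Hypothesis 1.1(i), its value at $d=(\hat x-x)/\kappa$ is at most $(1-1/\kappa)\psi(x)+\hat\psi/\kappa$. Hence $\lceil\kappa\rceil$ steps suffice.

For the second, run a single cycle with $w=0$ and $\tau=T=\lceil2(\kappa\chi)^{1/2}\rceil$, and accept it unconditionally. Then (6) gives $V^i\le2\chi$, and (8) gives $\psi(x)\le-\frac18$ whenever $\hat\psi\le-\frac12$.

For the third, we need the bound $O((\kappa K)^{1/2})$. If $K\le\kappa$, it follows from Theorem 3.1, since $T\le K+(2\kappa K)^{1/2}$. If $K>\kappa$, the first method achieves it. ■

## 4. A Lower Bound for All First-Order Methods

**Theorem 4.1:** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge10^6$, $\chi\ge1$ and $m\ge\kappa^{44}$. Suppose that a method, possibly randomized, reaches $\psi(x)-\hat\psi\le E/2$ with probability at least $\frac23$ on every problem in $\mathcal P(\kappa,\chi,m)$. Then its worst-case number of evaluations is at least*

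$$c\,\Phi(\log m/\log\kappa).$$

*This remains true if the class is restricted to problems with $I\preceq A_j^TA_j\preceq\chi I$ for all $j$. When $\chi\le\kappa$, it may be further restricted to problems with $p\le m$.*

The construction uses a chain that is revealed one link per evaluation (Refs. 2 and 8), with later links concealed by randomness and thresholds (Ref. 9). Such chains ordinarily force about $\kappa^{1/2}$ evaluations. We obtain a longer one by laying it along a hidden path in a tree. Its links are tested by matrices whose large parts annihilate a hidden near-optimal point. The functions belonging to wrong guesses of the path need slack at that point. Polynomial fingerprints, that is, Reed–Solomon codes (Ref. 16), prevent this slack from being diverted to the correct guesses.

Fix positive integers $K,b,\tau$, unrelated to (4), with $Kb\tau^2\le\kappa/3200$. Put

$$M=Kb,\qquad N=M\tau,\qquad\nu=24KM,\qquad\eta=\kappa^{-4}.$$

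Then $N\le\kappa/3200$ and $\nu\le\kappa^2$. Let $\mathbb F$ be a field of prime order $q\in[\kappa^{10},\kappa^{11}]$. For a word $u$ over $\mathbb F$, let $P_u(\xi)=\sum_iu_i\xi^{i-1}$.

**The hidden data.** Problems are indexed by $\omega\in\mathbb F^N$. Put $c_r=\omega_{r\tau}$ and $v_r=c_1\cdots c_r$ for $1\le r\le M$, and let $v_0=\emptyset$ be the empty word. For $0\le t<K$, *segment* $t$ is the word $c_{tb+1}\cdots c_{tb+b}$. Define the index sets

$$\mathcal I_r=\{0\}\cup\{(k,a)\mid(r-1)\tau<k<r\tau,\ a\in\mathbb F\}.$$

The vector $\omega$ selects $\tau$ elements of $\mathcal I_r$. These are $\iota_{r,0}=0$ and, for $1\le i<\tau$, the elements $\iota_{r,i}=(k,\omega_k)$ with $k=(r-1)\tau+i$.

**The variables and matrices.** Let $J$ be the set of all $j=(t,\xi,h,\gamma)$ with $0\le t<K$, $\xi,h\in\mathbb F$ and $\gamma\in\mathbb F^b$. The vector $x$ has the coordinates

- $X(v,\iota)$, for words $v$ of length at most $M$ and $\iota\in\bigcup_r\mathcal I_r$;
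- $\zeta(t,\xi,h)$ and $\zeta(t,\xi,h,\gamma)$, with indices ranging as in $J$.

For $j=(t,\xi,h,\gamma)$, let $C_jx$ be the vector of all differences

$$X(u\gamma_1\cdots\gamma_{\ell-1},\iota)-X(u\gamma_1\cdots\gamma_\ell,\iota),\tag{9}$$

where $u\in\mathbb F^{tb}$, $P_u(\xi)=h$, $1\le\ell\le b$ and $\iota\in\mathcal I_{tb+\ell}$. Each coordinate occurs in at most two differences, so $\|C_j\|^2\le4$. Define

$$A_j=(I+\nu C_j^TC_j)^{1/2},\qquad s_j(x)=(Kq)^{1/2}\big(\zeta(t,\xi,h)-\zeta(t,\xi,h,\gamma)\big).$$

These objects do not depend on $\omega$, and

$$I\preceq A_j^TA_j\preceq100K^2b\,I.\tag{10}$$

Let $J(\omega)$ consist of the $Kq$ indices for which $h=P_{v_{tb}}(\xi)$ and $\gamma$ is segment $t$. Let $\theta_\omega(x)$ be the mean of $s_j(x)$ over $J(\omega)$. It is a linear functional of norm $\sqrt2$.

Define a point $x^\omega$ as follows. For all $r$ and $i$, set $X(v_{r-1},\iota_{r,i})=X(v_r,\iota_{r,i})=N^{-1/2}$. For $(t,\xi,h,\gamma)\in J(\omega)$, set $\zeta(t,\xi,h)=\zeta(t,\xi,h,\gamma)=(Kq)^{-1/2}$. All other coordinates are zero. Thus $\|x^\omega\|^2\le4$.

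**Lemma 4.1:** *For all $j\in J$ and $\omega,\omega'\in\mathbb F^N$,*

$$\|C_jx^\omega\|^2=s_j(x^\omega)/M,\qquad\theta_{\omega'}(x^\omega)\le2/K.$$

**Proof:** The number $s_j(x^\omega)$ is $1$ if $h=P_{v_{tb}}(\xi)$ and $\gamma$ differs from segment $t$. It is $0$ otherwise.

Write $r=tb+\ell$. The difference (9) is nonzero at $x^\omega$ exactly when $u\gamma_1\cdots\gamma_{\ell-1}=v_{r-1}$, $\gamma_\ell\ne c_r$, and $\iota$ is one of the $\iota_{r,i}$. There are $\tau s_j(x^\omega)$ such differences, each equal to $N^{-1/2}$. This proves the equality.

For the inequality, we count the $j\in J(\omega')$ with $s_j(x^\omega)=1$. If all segments of $\omega$ and $\omega'$ agree, there are none. Otherwise let $t_0$ be the first segment in which they differ. There are none with $t<t_0$, and at most $q$ with $t=t_0$. For each $t>t_0$ there are at most $M$, because $\xi$ must be a point at which two distinct polynomials of degree less than $M$ agree. The total is at most $q+KM\le2q$. ■

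**The functions.** We define linear functionals $a_{j,k}$ for $j=(t,\xi,h,\gamma)\in J$ and $1\le k\le N$. Consider each $r=tb+\ell$, $1\le\ell\le b$, for which

$$h=P_{v_{tb}}(\xi)\quad\text{and}\quad v_{tb}\gamma_1\cdots\gamma_{\ell-1}=v_{r-1}.$$

For such an $r$, the following are entries of $C_jx$:

$$d_i(x)=X(v_{r-1},\iota_{r,i})-X(v_{r-1}\gamma_\ell,\iota_{r,i}),\qquad0\le i<\tau.$$

Set $a_{j,(r-1)\tau+i}=d_{i-1}-d_i$ for $1\le i<\tau$. If $\gamma_\ell=c_r$, also set $a_{j,r\tau}=d_{\tau-1}$. All remaining $a_{j,k}$ are zero.

By construction, $a_{j,k}$ depends only on $\omega_1,\dots,\omega_k$. Moreover,

$$a_{j,k}(x^\omega)=0,\qquad|a_{j,k}(x)|\le2\|x\|,\qquad\sum_ka_{j,k}(x)^2\le4\|C_jx\|^2.\tag{11}$$

The first relation holds because, for each $r$, the $d_i(x^\omega)$ are all equal, and are zero when $\gamma_\ell=c_r$. The others hold because each functional is a signed sum of at most four distinct coordinates, and each $d_i$ is used at most twice.

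Let $\varphi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\varphi''(a)=\min\{1,a/\eta\}$ for $a\ge0$. Then $0\le\varphi'(a)\le a_+$ and $\varphi(a)\ge\frac12(a-\eta)_+^2$. With $[x]\triangleq(1+\|x\|^2)^{1/2}$, define

$$f^j(x)=\tfrac12\|A_jx\|^2-\frac{\nu}{2M}s_j(x)+\frac{\kappa\nu}{32}\sum_{k=1}^N\varphi\big(a_{j,k}(x)-\eta[x]\big),\tag{12}$$

and $g^j=f^j\circ A_j^{-1}$. We add the following functions, which have matrix $I$ and do not depend on $\omega$:

$$\tfrac12\|x\|^2,\qquad\tfrac12\|x\|^2+8-8N^{1/2}X(\emptyset,0),\tag{13}$$

$$\tfrac12\|x\|^2+6K\theta_{\omega'}(x)-12\qquad(\omega'\in\mathbb F^N).\tag{14}$$

Let $\psi$ be the maximum of the functions (12)–(14).

**Lemma 4.2:** *Hypothesis 1.1(i) holds with $l=\frac12$. Furthermore, $\psi(0)=8$ and $0\le\hat\psi\le2$.*

**Proof:** We have $\|\nabla[x]\|\le1$ and $0\preceq\nabla^2[x]\preceq I/[x]$. The second derivative of the sum in (12), in a direction $y$, is

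$$\sum_k\varphi''(\cdot)\big(a_{j,k}(y)-\eta\langle\nabla[x],y\rangle\big)^2-\eta\sum_k\varphi'(\cdot)\langle y,\nabla^2[x]\,y\rangle.$$

By (11), each $\varphi'(\cdot)$ is at most $2\|x\|$. The expression therefore lies between $-2N\eta\|y\|^2$ and $8\|C_jy\|^2+2N\eta^2\|y\|^2$. Since $\kappa\nu N\eta\le1$,

$$\tfrac12A_j^2\preceq\nabla^2f^j\preceq\big(\tfrac32+\tfrac\kappa4\big)A_j^2\preceq\tfrac\kappa2A_j^2.$$

The functions (13) and (14) have Hessian $I$. This proves the first assertion.

Clearly $\psi(0)=8$ and $\psi\ge0$. By Lemma 4.1 and (11), every function is at most $\frac12\|x^\omega\|^2\le2$ at $x^\omega$. ■

We give the method $x_0=0$ and $E=8$. A successful output must then satisfy $\psi(x)\le6$.

Call a coordinate $X(v,\iota)$ *heavy* at $x$ if $|X(v,\iota)|\ge\eta[x]/4$. At most $16/\eta^2$ coordinates are heavy at any point.

**Lemma 4.3:** *If $\psi(x)\le6$, then $X(v_M,0)$ is heavy at $x$.*

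**Proof:** From (13) and (14),

$$[x]<4,\qquad X(\emptyset,0)\ge\tfrac14N^{-1/2},\qquad\theta_\omega(x)\le3/K.\tag{15}$$

For $j=(t,\xi,h,\gamma)\in J(\omega)$ and $tb\tau<k\le(t+1)b\tau$, the functional $a_{j,k}$ does not depend on $\xi$. Call it $a_k$. These functionals telescope:

$$\sum_{k=1}^Na_k(x)=X(\emptyset,0)-X(v_M,0).$$

Suppose that $X(v_M,0)$ is not heavy. Then

$$\sum_k\big(a_k(x)-\eta[x]-\eta\big)\ge\tfrac14N^{-1/2}-6N\eta\ge\tfrac15N^{-1/2}.$$

By the Cauchy–Schwarz inequality, $\sum_k\varphi(a_k(x)-\eta[x])\ge1/(50N^2)$. Average (12) over $J(\omega)$, and use (15) and $N^2\le M\kappa/3200$. This gives

$$\psi(x)\ge\nu\Big(\frac{\kappa}{1600KN^2}-\frac3{2KM}\Big)\ge\frac\nu{2KM}=12,$$

a contradiction. ■

**Lemma 4.4:** *Let $\omega$ be uniformly distributed. Any method making fewer than $N$ evaluations returns a point with $\psi(x)\le6$ with probability less than $\frac1{100}$.*

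**Proof:** Say that $X(v,\iota)$ *hits position* $k$ if $\iota=(k,\omega_k)$, or if $k=r\tau$ and $v$ has an $r$-th letter equal to $\omega_k$. A fixed coordinate hits position $k$ for at most one value of $\omega_k$. For $k\ge2$, every coordinate occurring in $a_{j,k}$ hits position $k-1$ or position $k$. Also, $X(v_M,0)$ hits position $N$.

Fix the random choices of the method. We may assume that it makes exactly $N-1$ evaluations. Consider an auxiliary run in which the $k$-th evaluation is answered using only the first $k$ terms of each sum in (12). Let $x_1,\dots,x_{N-1}$ be its evaluation points and $x_N$ its output. Then $x_k$ depends only on $\omega_1,\dots,\omega_{k-1}$.

Consider the event that, for some $k$, a coordinate heavy at $x_k$ hits a position $k'\ge k$. By a union bound, its probability is at most

$$\frac{16N^2}{\eta^2q}\le\frac{16N^2}{\kappa^2}<\frac1{100}.$$

Suppose that this event does not occur. For $k'>k$, no coordinate of $a_{j,k'}$ is heavy at $x_k$, so $a_{j,k'}(x_k)<\eta[x_k]$. The omitted terms thus vanish near $x_k$. By induction on $k$, the auxiliary run is the true run. Finally, $X(v_M,0)$ is not heavy at $x_N$, and Lemma 4.3 gives $\psi(x_N)>6$. ■

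**Proof of Theorem 4.1:** (a) *Choice of parameters.* Parts (a) and (b) use only $\kappa\ge3200$, $\chi\ge100$ and $\lambda\triangleq\log m/\log\kappa\ge44$. Choose

$$b=\Big\lfloor\min\Big\{\frac\lambda{44},\frac\chi{100},\frac\kappa{3200}\Big\}\Big\rfloor,\qquad K=\Big\lfloor\min\Big\{\sqrt{\frac\chi{100b}},\frac\kappa{3200b}\Big\}\Big\rfloor,\qquad\tau=\Big\lfloor\sqrt{\frac\kappa{3200Kb}}\Big\rfloor.$$

These are positive integers with $Kb\tau^2\le\kappa/3200$. By (10), Hypothesis 1.1(ii) holds with $\sigma=1$. Hypothesis 1.1(iii) holds because

$$|J|+3=Kq^{b+2}+3\le q^{4b}\le\kappa^{44b}\le m.\tag{16}$$

By Lemmas 4.2 and 4.4, at least $N$ evaluations are needed.

Each rounding loses at most a factor of two. Hence $M\ge\frac12\min\{(\chi b)^{1/2}/10,\ \kappa/3200\}$, which is at least an absolute constant times $\min\{\kappa,\chi,(\chi\lambda)^{1/2}\}$. Therefore

$$N\ge\tfrac12(\kappa M/3200)^{1/2}\ge c\,\Phi(\lambda).$$

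(b) *The number of functions.* Suppose also that $\chi\le\kappa$, so that $K^2\le\kappa/100$. We replace the whole family (14) by one function.

The closed convex set $Z=\{x\mid\theta_{\omega'}(x)\le2/K\ \ \forall\omega'\}$ contains $0$ and every $x^\omega$. Let $Z_\epsilon$ be its closed $\epsilon$-neighborhood. Let $H$ be the convolution of $\operatorname{dist}(\cdot,Z_\epsilon)^2$ with a smooth probability density supported in the ball of radius $\epsilon$ about the origin. Then $H$ is smooth and vanishes on $Z$, and

$$0\preceq\nabla^2H\preceq2I,\qquad H\ge(\operatorname{dist}(\cdot,Z)-2\epsilon)_+^2.$$

Use $\frac12\|x\|^2+\frac\kappa8H(x)$ in place of (14). This function does not depend on $\omega$, and Lemma 4.2 still holds. For small $\epsilon$, $\psi(x)\le6$ implies $\operatorname{dist}(x,Z)\le7\kappa^{-1/2}$, whence

$$\theta_\omega(x)\le2/K+10\kappa^{-1/2}\le3/K.$$

Thus (15), and with it Lemmas 4.3 and 4.4, remains valid. Now $p=|J|+3\le m$, by (16).

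(c) *The case $\chi<100$.* Apply (a) and (b) with $(\kappa/100,100)$ in place of $(\kappa,\chi)$. The resulting functions $f^j$ have Hessians between $\frac12I$ and $\frac\kappa2I$. Taken as outer functions with identity matrices, they form problems in $\mathcal P(\kappa,\chi,m)$ with $p\le m$. An evaluation carries the same information as before, since the original matrices were known and invertible. The lower bound is a constant times $\kappa^{1/2}$, while $\Phi\le10\kappa^{1/2}$. ■

**Corollary 4.1:** *Let $\kappa,\chi,m$ be as in Theorem 4.1, and let $0<\rho<1$. Suppose that a method produces, on every problem in $\mathcal P(\kappa,\chi,m)$ and for every $k$, a point with error at most $\rho^k(\psi(x_0)-\hat\psi)$ after $k$ evaluations. Then*

$$1-\rho\le\frac{2}{c\,\Phi(\log m/\log\kappa)}.$$

**Proof:** The method halves the error within $\lceil1/(1-\rho)\rceil\le2/(1-\rho)$ evaluations. ■

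Hypothesis 1.1(ii) implies $A_j^TA_j\preceq\chi R(\hat\mu)$. The lower bound therefore applies equally when $\chi$ is measured in the limiting metric $R(\hat\mu)$ of Ref. 1.

**Example 4.1:** Let $\chi=\kappa\ge10^6$, and allow $\lceil\kappa^{44}\rceil$ functions. The ratio $1-1/(\kappa\chi)$ corresponds to about $\kappa^2$ iterations per halving. Acceleration and majorization each give $O(\kappa)$ evaluations, and the classical lower bound is $\Omega(\kappa^{1/2})$. By Theorems 3.2 and 4.1, the true number is $\Omega(\kappa^{3/4})$ and $O(\kappa^{3/4}(\log\kappa)^{1/4})$. ■

## 5. Conclusion

For strongly convex problems of the form (1), a variable metric reduces the effect of the matrices on the evaluation count to a factor $O((\chi\log3m)^{1/4})$. For large $\kappa$ and $m\ge\kappa^{44}$, the best of this method and the two earlier ones is optimal for halving the error, up to a factor $O((\log\kappa)^{1/4})$.

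The results count evaluations at common points $x$, and our subproblems are more expensive than the quadratic programs of Ref. 1. The upper bound measures $\chi$ in a known metric and assumes that $R(\hat\mu)$ is nonsingular. The lower bound concerns a fixed reduction of the error in the worst case. It does not restrict the asymptotic ratio on an individual problem, nor does it show that the factor $\log(1/\varepsilon)$ is necessary. We have not determined the complexity for small $m$, or for polynomially many functions when $\chi>\kappa$.
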